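# Root Optimization over Regions with Algebraic Boundary for a Polynomial Family with One Affine Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the monic polynomials of degree $n$ that satisfy one affine constraint, we seek one whose roots lie in the smallest possible dilate of a compact convex set $K$ with the origin in its interior. When $K$ is a disc, one distinct root is known to suffice for complex coefficients and two for real coefficients. We show that, for complex coefficients, a bound independent of $n$ holds whenever the boundary of $K$ consists of finitely many nonsingular algebraic arcs. The bound depends on $K$ and is not explicit in general. For an intersection of discs and half-planes with $s$ vertices it is $s+1$. For real coefficients and a symmetric intersection of this kind, all roots can be placed at the vertices and the two real boundary points, which gives a formula for the optimal value. A degree-independent bound in the real case persists when conics symmetric about the real axis are allowed, but fails for a convex quartic oval.

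## I. INTRODUCTION

Many design problems ask for a member of a parametrized family of monic polynomials whose roots lie as far inside a prescribed region as possible. Blondel, Gürbüzbalaban, Megretski and Overton [BGMO12] solved this problem for discs and half-planes when the family is defined by one affine constraint. Their Theorems 1 and 6 say that the root radius has a minimizer with at most two distinct roots in the real case and one in the complex case, whatever the degree.

In this paper we show that this collapse of the roots occurs for a much larger class of regions. Such regions arise when requirements on decay rate, damping and bandwidth are imposed together [Ack80], [CG96].

As an example, consider minimizing the largest real part of the roots over a real family. The infimum may be approached only as some roots tend to $-\infty$ [BGMO12, Theorem 13], so it is natural to add the bound $|z|\le R$. We shall see that, if this problem is feasible, it has a solution of the form
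$$(z-\sigma)^j(z+R)^k(z^2-2\sigma z+R^2)^l,\qquad j+k+2l=n, \tag{1}$$
where $\sigma$ is the optimal value.

Theorems 1 and 3 treat bounded intersections of discs and half-planes, with real and complex coefficients respectively. For a single disc they reduce to the two theorems quoted above. Theorem 4 extends the real case to conics that are symmetric about the real axis. Our main result is Theorem 7: for complex coefficients, the number of distinct roots is bounded independently of the degree for every compact region bounded by finitely many nonsingular algebraic arcs. Corollary 8 deduces, for convex regions, a coincidence theorem and a polynomial-time algorithm when the region is fixed and has rational data.

The complex disc case is a form of the Grace–Walsh–Szegő coincidence theorem [RS02]. The extensions of [BGMO12] known to us keep the disc or half-plane and allow $k$ constraints. Eaton, Grundel, Gürbüzbalaban and Overton [EGGO17] find a root radius minimizer with at most $k-1$ roots inside the optimal circle. Debus, Riener and Schabert [DRS24] show that a nonempty slice of the polynomials with roots in a closed half-plane has a member with at most $k+2$ interior roots and $2(k+2)$ distinct boundary roots. Their proof uses linear perturbations that keep roots on a line, a device that is not available on a general curve. Sendov and Sendov [SS14] study noncircular sets that contain a coordinate of every zero of a given symmetric multiaffine polynomial, which is a different question. We know of no earlier degree-independent bound in the complex case even for an ellipse.

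Theorem 1 is elementary. It rests on the convex hull argument of Fam and Meditch [FM78] and Chen [Che79], and on the mapping theorem [ZD63]. Theorem 3 develops the two-root Möbius argument of [BGMO12, Lemma 16]. Theorem 7 needs a different method, based on second-order optimality conditions and analytic continuation.

Only bounded regions are considered. Sections II and III contain the theorems, Section IV shows their limits by examples, and Section V lists open questions. The proofs for complex coefficients are in the appendices.

## II. REGIONS BOUNDED BY CIRCLES AND LINES

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $B_0,\dots,B_n\in\mathbb F$ with $(B_1,\dots,B_n)\ne0$. For $p(z)=z^n+a_1z^{n-1}+\dots+a_n$ put
$$L(p)=B_0+\sum_{j=1}^nB_ja_j,\qquad P=\{p\mid L(p)=0,\ a_j\in\mathbb F\}.$$
The function $f(z_1,\dots,z_n)=L\big(\prod_j(z-z_j)\big)$ is symmetric and multiaffine, that is, affine in each variable.

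Write $P(S)$ for the set of members of $P$ with all roots in $S$. We call a compact set $K$ *tight* for $P$ if
$$P(K)\neq\emptyset\quad\text{and}\quad P(\operatorname{int}K)=\emptyset .$$
Tightness expresses optimality. If $K$ is compact and convex with $0\in\operatorname{int}K$, let
$$\|z\|_K=\min\{t\ge0\mid z\in tK\},\qquad \rho_K(p)=\max_{p(z)=0}\|z\|_K,\qquad \rho^*=\min_{p\in P}\rho_K(p).$$
The last minimum exists by compactness. Either $\rho^*=0$ and $z^n$ is optimal, or $\rho^*K$ is tight and $P(\rho^*K)$ is the set of optimal polynomials. For the unit disc, $\rho_K$ is the root radius.

If $K$ is given as an intersection of distinct closed convex sets $C_1,\dots,C_m$, a *vertex* is a point of $K$ on at least two of the boundaries $\partial C_j$. The set of vertices is denoted by $V$.

*Theorem 1:* Let $\mathbb F=\mathbb R$. Let $K$ be a finite intersection of closed discs and half-planes that is bounded, has nonempty interior and is symmetric about the real axis. Write $K\cap\mathbb R=[x_-,x_+]$. If $K$ is tight for $P$, then some member of $P$ has all its roots in $V\cup\{x_-,x_+\}$.

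*Proof:* The real monic polynomials of degree $n$ with roots in $\operatorname{int}K$ form a connected set, since the roots can be contracted to a real interior point. By tightness $L$ has one sign there, say positive. By continuity $L\ge0$ whenever the roots lie in $K$, so $P(K)$ consists of the minimizers of $L$ among such polynomials.

Split a member of $P(K)$ into real linear factors and quadratic factors with nonreal roots. Since $L$ is affine in each factor, we can replace the factors one at a time while keeping $L=0$. A linear factor is replaced by $z-x_-$ or $z-x_+$. A quadratic factor is replaced by an extreme point $q$ of $\operatorname{conv}Q$, where $Q$ is the compact set of real monic quadratics with roots in $K$. Such a $q$ lies in $Q$ and is not interior to a segment in $Q$.

If $q$ has real roots, each must be $x_-$ or $x_+$, since varying one root traces a segment. Otherwise $q=z^2-2xz+\tau$ has the root $\zeta=x+iy$ with $y=\sqrt{\tau-x^2}>0$, and clearly $\zeta\notin\operatorname{int}K$. Suppose that $\zeta$ is not a vertex. Near $\zeta$, the set $K$ then coincides with one of the defining sets
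$$C=\{c_0(x^2+y^2)+c_1x+c_2y+c_3\le0\}.$$
Since $\zeta\in\partial C$ and $\bar\zeta\in K\subset C$, we have $c_2\ge0$. Thus $Q$ is described near $q$ by $\chi\le0$, where
$$\chi(x,\tau)=c_0\tau+c_1x+c_2\sqrt{\tau-x^2}+c_3$$
is smooth, concave and zero at $q$. Along a line through $q$ on which its derivative at $q$ vanishes, $\chi$ is nonpositive. So $q$ is interior to a segment in $Q$, a contradiction. ■

Applying the theorem to $\rho^*K$ gives the optimal value.

*Corollary 2:* Let $\mathbb F=\mathbb R$, and let $K$ have the form described in Theorem 1, with $0\in\operatorname{int}K$ and $s$ conjugate pairs of nonreal vertices. For each of the at most $(n+1)^{s+1}$ real polynomials $q=z^n+\sum_jq_jz^{n-j}$ with roots in $V\cup\{x_-,x_+\}$, put
$$g_q(t)=B_0+B_1q_1t+\dots+B_nq_nt^n .$$
Then $\rho^*$ is the least $t\ge0$ at which some $g_q$ vanishes. For this $q$ and $t$, the polynomial $z^n+\sum_jq_jt^jz^{n-j}$ is optimal.

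With complex coefficients, one root that is not a vertex is needed, however many sides the region has. The proof is in Appendix A.

*Theorem 3:* Let $\mathbb F=\mathbb C$. Let $K$ be a finite intersection of closed discs and half-planes that is bounded and has nonempty interior. If $K$ is tight for $P$, then $P$ contains a polynomial
$$p^*(z)=(z-\zeta)^{m}\prod_{v\in V}(z-v)^{m_v}$$
with $\zeta\in\partial K$ and $m,m_v\ge0$.

## III. REGIONS BOUNDED BY ALGEBRAIC CURVES

We begin again with real coefficients. An ellipse with horizontal semiaxis $a$ and vertical semiaxis $b$ is called *tall* if $b>a$.

*Theorem 4:* Let $\mathbb F=\mathbb R$ and let $K$ be as in Theorem 1, except that a defining set may also be the convex region bounded by an ellipse, a parabola or a branch of a hyperbola, provided that this region is symmetric about the real axis. If $K$ is tight for $P$, then some member of $P(K)$ has all its roots in $V\cup\{x_-,x_+\}$, apart from at most $N(b/a)$ distinct conjugate pairs on each tall ellipse. The number $N(b/a)$ depends only on the axis ratio, and can be taken to be $1$ if $b/a\le\sqrt3$.

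The proof uses a formula for second derivatives, which is also the starting point in the complex case. Let $z(s)$ be a real-analytic parametrization of an arc, with $z'\neq0$, continued holomorphically to nearby complex $s$. For real $s,t$ define
$$\kappa(s,t)=\operatorname{Im}\frac{z'(s)}{z(s)-z(t)},\qquad \kappa(s,s)=\operatorname{Im}\frac{z''(s)}{2z'(s)} .$$
Up to normalization this is the Neumann–Poincaré kernel of the arc. It is real-analytic across the diagonal.

*Lemma 5:* Let $g$ be symmetric and multiaffine, and put $G(w)=g(z(w_1),\dots,z(w_N))$. Let $s\in\mathbb R^N$ be such that the points $z_j=z(s_j)$ are distinct and the numbers $\lambda_j=\partial_jG(s)$ are real. Then for all $j,l$,
$$\operatorname{Im}\partial_j\partial_lG(s)=\lambda_l\,\kappa(s_j,s_l)+\lambda_j\,\kappa(s_l,s_j).$$

*Proof:* As a function of two of its variables, $g=c_2z_jz_l+c_1(z_j+z_l)+c_0$. Hence $\partial_j\partial_lg=(\partial_lg-\partial_jg)/(z_j-z_l)$ for $j\ne l$, and
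$$\partial_j\partial_lG(s)=\frac{\lambda_lz'(s_j)-\lambda_jz'(s_l)}{z_j-z_l}.$$
Since $\partial_j^2g=0$, we also have $\partial_j^2G(s)=\lambda_jz''(s_j)/z'(s_j)$. ■

We can now prove Theorem 4.

*Proof:* Follow the proof of Theorem 1. Near a nonreal boundary point, a symmetric conic region is given by $y^2\le c_2x^2+c_1x+c_0$, so we use
$$\chi=\tau-(1+c_2)x^2-c_1x-c_0 .$$
This is concave unless the conic is a tall ellipse. Hence some member of $P(K)$ has each of its roots in $V\cup\{x_-,x_+\}$ or on a tall ellipse. Among such members, choose one with as many roots as possible in $V\cup\{x_-,x_+\}$, counted with multiplicity.

Consider a tall ellipse $z(s)=x_0+a\cos s+ib\sin s$. Let $z(\pm s_1),\dots,z(\pm s_N)$, with $0<s_j<\pi$, be the distinct nonreal roots on it that are not vertices. Let one copy of each vary and fix all other roots. Composing $f$ with $z(\cdot)$ gives a function $G$ of $2N$ variables. The function
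$$G(w_1,\dots,w_N,-\bar w_1,\dots,-\bar w_N)$$
is real, vanishes at $w=s$, and is nonnegative for nearby $w$ with all $\operatorname{Im}w_j\ge0$. Its first derivatives therefore satisfy
$$i\,\partial_jG=i\,\partial_{N+j}G=:\lambda_j\ge0\quad\text{at }(s,-s).$$
If $\lambda_j=0$, then $L$, being affine in the $j$th quadratic factor, does not depend on it. We could replace that factor by $(z-x_+)^2$, contrary to our choice. So $\lambda_j>0$.

The identity $z(s)-z(t)=2\sin\frac{s-t}2\,z'(\frac{s+t}2)$ shows that $\kappa(s,t)$ is a positive constant times $1/(c+\cos(s+t))$, where $c=(b^2+a^2)/(b^2-a^2)>1$. The second derivative of $G$ in each real direction $(\delta,-\delta)$ is nonnegative. Lemma 5, applied to $iG$, turns this into $\Lambda M+M\Lambda\succeq0$, where $\Lambda=\operatorname{diag}(\lambda_j)$ and
$$M_{jl}=\frac1{c+\cos(s_j+s_l)}-\frac1{c+\cos(s_j-s_l)}=\frac{2\sin s_j\sin s_l}{D(x_j,x_l)}.$$
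Here $x_j=\cos s_j$ and $D(x,y)=x^2+y^2+2cxy+c^2-1$. Testing on the eigenvectors of $M$ gives $M\succeq0$. Hence the matrix $\big(1/D(x_j,x_l)\big)$ is positive semidefinite.

If $b/a\le\sqrt3$, then $c\ge2$. For distinct $x,y\in(-1,1)$ we then have
$$D(x,y)^2-D(x,x)D(y,y)=(x-y)^2\big[x^2+y^2+(4c+2)xy-2c(c^2-1)\big]<0 .$$
Every $2\times2$ principal minor would be negative, so $N\le1$.

For general $c$, suppose that $N$ can be arbitrarily large. Then arbitrarily large sets of nodes cluster at some $\xi\in[-1,1]$. Taking divided differences in both variables and passing to the limit shows that the matrix of Taylor coefficients of $1/D$ at $(\xi,\xi)$ is positive semidefinite. The set of real $\xi$ with this property is closed, and it is open by re-expansion of the Taylor series. It therefore contains $0$. But $\partial_x\partial_y(1/D)(0,0)=-2c/(c^2-1)^2<0$. ■

Example 4 below shows that conics cannot be replaced by quartics in Theorem 4. For complex coefficients there is no restriction on the degree of the boundary, and neither convexity nor symmetry is needed.

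*Definition 6:* A compact set $K$ has *nonsingular algebraic edges* if it is the closure of its interior and there is a finite set $V\subset\partial K$ such that:

1) $\partial K\setminus V$ is a finite disjoint union of open arcs, called *edges*, whose endpoints lie in $V$;
2) for each edge there is a real polynomial $F(x,y)$ with $F=0$ and $\nabla F\neq0$ on the closure of the edge.

The two endpoints of an edge may coincide. Ellipses and the sets $x^{2k}+y^{2k}\le1$ are thus included, with any one boundary point as $V$. The following theorem is proved in Appendix B.

*Theorem 7:* Let $\mathbb F=\mathbb C$ and let $K$ have nonsingular algebraic edges. There is a number $N(K)$, independent of $n$ and of $B_0,\dots,B_n$, with the following property: if $K$ is tight for $P$, then some member of $P(K)$ has at most $N(K)$ distinct roots, all on $\partial K$.

*Corollary 8:* Let $K$ be compact and convex with $0\in\operatorname{int}K$.

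1) If $K$ has nonsingular algebraic edges, then every value that a complex symmetric multiaffine polynomial takes on $K^n$ is taken at a point of $K^n$ with at most $N(K)$ distinct coordinates.
2) Fix $K$, defined by polynomial inequalities with rational coefficients. Assume that it has the form in Theorem 4 if $\mathbb F=\mathbb R$, or in Theorem 7 if $\mathbb F=\mathbb C$. For $B_j$ with rational real and imaginary parts, $\rho^*$ and the roots of an optimal polynomial can be computed exactly, as algebraic numbers, in time polynomial in $n$ and the bit length of the $B_j$.

*Proof:* Rescaling $z$ shows that the bound $N\ge1$ on the number of distinct roots is the same for all positive dilates of $K$. So $\rho_K$ always has a minimizer with at most $N$ distinct roots.

For 1), the constant case is trivial. Otherwise, equating the polynomial to the given value defines a family $P$ with $\rho^*\le1$, and we take such a minimizer.

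For 2), list the at most $(n+1)^N$ vectors of multiplicities $(m_j)$. For each, minimize $t\ge0$ subject to $\zeta_1,\dots,\zeta_N\in K$ and $\prod_j(z-t\zeta_j)^{m_j}\in P$. This is a semialgebraic problem of degree $O(n)$ in $2N+1$ real variables. For a fixed number of variables, cylindrical algebraic decomposition solves such problems in polynomial time [BPR06]. ■

## IV. EXAMPLES

**Example 1.** Minimize the largest real part of the roots over a real family $P$, subject to $|z|\le R$, and suppose that the problem is feasible. If the optimal value $\sigma$ exceeds $-R$, then $\{|z|\le R,\ \operatorname{Re}z\le\sigma\}$ is tight. By Theorem 1, the optimal value is the least $\sigma\in[-R,R]$ for which one of the polynomials (1) belongs to $P$.

For $n=2$, $R=2$ and the constraint $a_2=1+2a_1$, this gives $\sigma=-3/4$ and $p^*=z^2+\frac32z+4$. Both roots are nonreal vertices.

**Example 2.** All the roots allowed by Theorem 1 may be needed. For small $\epsilon>0$, the set $O=\{|z|^2\le|1-\epsilon z|\}$ is a smooth, strictly convex perturbation of the unit disc. Its real boundary points satisfy $x_-x_+=-1$ and $x_+\ne1$. Choose $v_1,\dots,v_s$ on the upper half of $\partial O$ so that $\log x_+,\log|v_1|,\dots,\log|v_s|$ are linearly independent over $\mathbb Q$. Let $K$ be the polygon with vertices $x_\pm,v_j,\bar v_j$.

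Let $p^*$ be any real monic polynomial of degree $n\ge 2s+2$ whose set of roots is the set of vertices. Impose the constraint
$$L(p)=\epsilon^np(1/\epsilon)-2p^*(0)p(0)+p^*(0)^2=0 .$$
For real $p$ with roots in $K$, we have $\epsilon^np(1/\epsilon)=\prod|1-\epsilon z_j|\ge p(0)^2$, with equality exactly when all roots are vertices. So $L(p)=0$ holds exactly when all roots are vertices and $p(0)=p^*(0)$. Independence and the degree then determine the multiplicities, and $P(K)=\{p^*\}$.

**Example 3.** The bound $s+1$ of Theorem 3 is attained by a polygon with $s$ vertices whenever $s\ge4$ and $n\ge s+1$. Choose angles $\theta_3,\dots,\theta_s$ that, together with $\pi$, are linearly independent over $\mathbb Q$, and such that $0$ is interior to the convex hull of $1$ and the $e^{i\theta_j}$. For small $\delta>0$, let $K$ have vertices $e^{\pm i\delta}$ and $e^{i\theta_j}$. Impose $\prod z_l=e^{i\Theta}$, where $\Theta=\sum m_j\theta_j$ with integers $m_j\ge1$ of sum $n-3$.

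Put $\psi(\theta)=\log\|e^{i\theta}\|_K$. Then $n\log\rho_K(p)\ge\sum\psi(\arg z_l)$, and equality can be achieved for any arguments with sum $\Theta$ modulo $2\pi$. So the optimal arguments minimize $\sum\psi$ under this condition. The function $\psi$ vanishes at the vertex angles and is strictly concave between them.

Taking $\delta,-\delta,0$ and $m_j$ copies of each $\theta_j$ costs $O(\delta^2)$. Also $\psi\ge c\operatorname{dist}(\cdot,A)$, where $A=[-\delta,\delta]\cup\{\theta_3,\dots,\theta_s\}$ and $c>0$ does not depend on $\delta$. Thus the optimal arguments lie within $O(\delta^2)$ of $A$. By independence, $m_j$ of them are near $\theta_j$ and three are near $0$.

Let $d$ be their total distance from $A$. Projecting them onto $A$ saves at least $cd$, and restoring their sum by moves inside $[-\delta,\delta]$ costs at most $d\tan\delta$. Hence $d=0$. By strict concavity, the three arguments in $[-\delta,\delta]$, which have sum zero, are $\delta,-\delta,0$. Every optimal polynomial therefore has $s+1$ distinct roots.

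**Example 4.** Theorem 7 is false for real coefficients. Let $a^2-b^2=1$ with $a,b>0$, and let
$$K=\{(x^2+y^2)^2\le x^2/a^2+y^2/b^2\}.$$
For large $a$ this is a smooth convex oval, and it has nonsingular algebraic edges. A point $z\neq0$ lies in $K$ exactly when $1/z$ lies on or outside the ellipse $e(\theta)=a\cos\theta+ib\sin\theta$.

Let $n=2m$, and let $T$ be the monic Chebyshev polynomial of degree $m$. The Chebyshev polynomial of degree $j$, evaluated at $e(\theta)$, involves only the frequencies $\pm j$. By orthogonality, $T$ is the unique monic minimizer of degree $m$ of $\int_0^{2\pi}|Q(e(\theta))|^2d\theta$. Call the minimum $c$, and impose the affine constraint
$$I(p):=\int_0^{2\pi}\prod_j(1-z_j\cos\theta)\,d\theta=c\,a_n .$$

For $p\in P(K)$ the integrand is positive, so $a_n>0$. The numbers of positive and of negative roots are therefore even. With $w_j=1/z_j$, we have $I(p)/a_n=\int\prod|\cos\theta-w_j|\,d\theta$. Move each $w_j$ to the ellipse, vertically if $|\operatorname{Re}w_j|\le a$ and otherwise to the nearer of $\pm a$. Any actual move strictly decreases this integral.

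The points now form $m$ conjugate or equal pairs, with real parts $ax_1,\dots,ax_m$ where $x_j\in[-1,1]$. Each pair contributes the factor
$$(\cos\theta-ax_j)^2+b^2(1-x_j^2)=|e(\theta)-x_j|^2 .$$
Hence $I(p)/a_n\ge c$, with equality exactly when no point was moved and the $x_j$ are the zeros of $T$. So $P(K)$ consists of one polynomial, and it has $n$ distinct roots on $\partial K$.

**Example 5.** The number $N(K)$ in Theorem 7 is not bounded over all ellipses. Fix distinct $x_1^*,\dots,x_n^*\in(-1,1)$. Put $\Pi_z(t)=\prod(1-z_j/t)$ and $d\omega=t\,dt/(\pi\sqrt{t^2-1})$. The formula
$$g(z)=\int_1^\infty\Big(\frac{\Pi_z(t)}{\Pi_{x^*}(t)}+\frac{\Pi_z(-t)}{\Pi_{x^*}(-t)}-2\Big)d\omega$$
defines a real symmetric multiaffine polynomial. For $|x|\le1$ we have $\sqrt{1-x^2}=1+\int_1^\infty\log(1-x^2/t^2)\,d\omega$. Together with $\log r\le r-1$, this shows that $\sum\sqrt{1-x_j^2}-g(x)$ is maximized on $[-1,1]^n$ only at permutations of $x^*$.

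Let $K=\{x^2+y^2/\epsilon^2\le1\}$ and $F_\epsilon=\epsilon^{-1}\sum z_j-ig(z)$. Writing $z_j=x_j+i\epsilon y_j$, we see that $\operatorname{Im}F_\epsilon\to\sum y_j-g(x)$ uniformly as $\epsilon\to0$. For small $\epsilon$, every maximizer of $\operatorname{Im}F_\epsilon$ on $K^n$ thus has $n$ distinct coordinates. Constrain $F_\epsilon$ to equal its value at one maximizer. Then $K$ is tight by the open mapping theorem, and every member of $P(K)$ has $n$ distinct roots.

**Example 6.** Convexity alone gives no bound in the complex case. Let $\theta_j\to0$ be angles that, together with $\pi$, are linearly independent over $\mathbb Q$. Let $K$ be the closed convex hull of the $e^{i\theta_j}$, chosen so that $0\in\operatorname{int}K$. Under the constraint $\prod z_l=e^{i(\theta_1+\dots+\theta_n)}$, roots in $K$ must have modulus one. By independence they are $e^{i\theta_1},\dots,e^{i\theta_n}$.

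## V. CONCLUDING REMARKS

The proof of Theorem 7 uses compactness and gives no estimate of $N(K)$. Even for ellipses we do not know its rate of growth with the axis ratio. For a general region, Corollary 8 is therefore a statement about complexity and not a practical method.

We also do not know whether Theorem 7 holds when an edge ends at a cusp of its curve, or when there is a fixed number $k>1$ of constraints. In the real case, it would be interesting to characterize the algebraic boundaries that behave like the conics of Theorem 4.

## APPENDIX A

## PROOF OF THEOREM 3

Let $\mathbb F=\mathbb C$, and let $K$ have nonsingular algebraic edges and be tight for $P$. Choose $p\in P(K)$ with as many roots in $V$ as possible, counted with multiplicity. Call its other roots *free*. This choice is used in both appendices.

*Lemma 9:*

1) Let $g$ be obtained from $f$ by letting some of the free roots vary and fixing all other roots. Every first partial derivative of $g$ is nonzero at the roots of $p$, and $g$ has no zero with all coordinates in $\operatorname{int}K$. In particular, every free root lies on an edge.
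2) Let $z_1\ne z_2$ be free roots on straight or circular edges. Let $C_j$ be the closed disc, half-plane or disc exterior that coincides with $K$ near $z_j$. Then $z_1\notin C_2$ or $z_2\notin C_1$.

*Proof:* If a partial derivative vanished, multiaffinity would let us move that root to $V$, contrary to the choice of $p$. In particular $g\not\equiv0$. Approximating the fixed roots by interior points exhibits $g$ as a limit of polynomials that, by tightness, have no zero with all coordinates in $\operatorname{int}K$. Hurwitz's theorem gives 1).

For 2), let only $z_1$ and $z_2$ vary, so that $g(z,w)=c_2zw+c_1(z+w)+c_0$. At a zero of $g$, the product of the two partial derivatives is $c_1^2-c_0c_2$, which is therefore nonzero. Hence $g=0$ is the graph of a Möbius involution $T$ with $T(z_1)=z_2$.

By 1), the interiors of $T(C_1)$ and $C_2$ are disjoint near $z_2$. Send $z_2$ to infinity by a Möbius map. These interiors become open half-planes with bounded intersection, so they are disjoint. Suppose that $z_1\in C_2$ and $z_2\in C_1$. Then the closed half-planes share the image of $z_1=T(z_2)$, so they have the same boundary. Thus $T(\partial C_1)=\partial C_2$.

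Now move $z$ from $z_1$ along its edge. Then $T(z)$ moves from $z_2$ along its own edge, until one of the two reaches an endpoint. This gives a member of $P(K)$ with more roots in $V$, a contradiction. ■

Theorem 3 follows at once.

*Proof:* If there are no vertices, $K$ is a disc, and the claim is [BGMO12, Theorem 6] after a translation. Otherwise $K$ satisfies Definition 6 with $V$ its set of vertices. The sets $C_1,C_2$ in Lemma 9 both contain $K$, so all free roots are equal. ■

## APPENDIX B

## PROOF OF THEOREM 7

Parametrize the closure of an edge by arclength $z(s)$, with $K$ on the left. By Definition 6, $z$ is real-analytic on a neighborhood of a compact interval $J$.

*Lemma 10:* If $z(s_1),\dots,z(s_N)$ are distinct free roots, there are $\mu_1,\dots,\mu_N>0$ such that
$$\sum_{j,l}\mu_j\,\kappa(s_j,s_l)\,u_ju_l\ge0\qquad\text{for all }u\in\mathbb R^N\text{ with }\sum_ju_j=0. \tag{2}$$

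*Proof:* Let one copy of each of these roots vary, and form $G$ as in Lemma 5. By Lemma 9, $G=0$ is a smooth hypersurface near $s$, and it contains no nearby point with all $\operatorname{Im}w_j>0$.

If two of the nonzero numbers $\lambda_j=\partial_jG(s)$ had different arguments, the equation $\sum\lambda_j\eta_j=0$ would have a solution with all $\operatorname{Im}\eta_j>0$. A curve in the hypersurface with tangent $\eta$ would then give a contradiction. After multiplying $G$ by a constant, we may thus assume that all $\lambda_j>0$.

Let $\delta\in\mathbb R^N$ satisfy $\sum\lambda_j\delta_j=0$. By the implicit function theorem, the hypersurface contains a curve $s+t\delta+t^2(\eta,\dots,\eta)+O(t^3)$, where the scalar $\eta$ is given by
$$2\eta\sum_j\lambda_j=-\sum_{j,l}\partial_j\partial_lG(s)\,\delta_j\delta_l .$$
We must have $\operatorname{Im}\eta\le0$. By Lemma 5, this is (2) with $u_j=\lambda_j\delta_j$ and $\mu_j=1/\lambda_j$. ■

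The next lemma is the main step. Its passage from finite matrices to Taylor coefficients follows Loewner's theory of monotone matrix functions [Don74]. The propagation of positivity by re-expansion is an idea of Calabi [Cal53].

*Lemma 11:* If the edge is neither straight nor circular, there is a bound on the number $N$ of distinct points of the edge for which (2) can hold with positive weights.

*Proof:* Suppose that there is no bound. We show that the weights give rise to a quadratic vector field tangent to the edge.

*Step 1: the complex curve.* We may take the polynomial $F$ of the edge to be irreducible over $\mathbb R$. It has a nonsingular real zero, so it is irreducible over $\mathbb C$. Put
$$\Phi(Z,W)=F\Big(\frac{Z+W}2,\frac{Z-W}{2i}\Big),\qquad X=\{\Phi=0,\ \Phi_Z\neq0,\ \Phi_W\ne0\}\subset\mathbb C^2 .$$
The polynomial $\Phi$ has the same degree $d$ in each variable, and $d\ge2$ because the curve is not a line or a circle. The set $X$ omits finitely many points of an irreducible curve, so it is a connected Riemann surface. Both $Z$ and $W$ are local coordinates everywhere on it. Write $W'=dW/dZ$.

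The map $\sigma(Z,W)=(\bar W,\bar Z)$ is an antiholomorphic involution of $X$. The closed edge lies in $X$ through $z\mapsto(z,\bar z)$ and is fixed pointwise by $\sigma$. For $x,y\in X$ define
$$h(x,y)=\frac1{2i}\left[\frac1{Z(x)-\overline{W(y)}}-\frac{W'(x)}{W(x)-\overline{Z(y)}}\right].$$
The two poles cancel along $x=\sigma y$. So $h$ is holomorphic in $x$ and antiholomorphic in $y$ outside the closed set
$$\Sigma=\{(x,y)\mid x\neq\sigma y,\text{ and }Z(x)=Z(\sigma y)\text{ or }W(x)=W(\sigma y)\}.$$

We record three facts.

- The set $\Sigma$ misses the diagonal, since $Z(x)=\overline{W(x)}$ implies $x=\sigma x$.
- On the edge, $z'(s)\,h(z(s),z(t))=\kappa(s,t)$.
- For no $x$ is $h(x,\cdot)$ constant near $x$. Otherwise $Z$ and $W$ would satisfy, on an open part of $X$, a nontrivial relation of degree at most one in each variable, contrary to $d\ge2$.

*Step 2: a formal limit of the weights.* Property (2) passes to subsets. Hence there are $\xi\in J$ and a sequence of node sets $\{s_0,\dots,s_m\}$ satisfying (2), with $m\to\infty$, that shrink to $\xi$. Regard the weights as a function $\mu$ on the nodes, with divided differences $c_j=\mu[s_0,\dots,s_j]$.

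Apply to $\mu(s)\kappa(s,t)+\mu(t)\kappa(t,s)$ the divided differences on $s_0,\dots,s_a$ in $s$ and on $s_0,\dots,s_b$ in $t$. Call the result $A_{ab}$. Divided differences of positive order annihilate constants, so $(A_{ab})_{a,b\ge1}\succeq0$. Let $\kappa_{ab}$ be the Taylor coefficients of $\kappa$ at $(\xi,\xi)$. For fixed $a,b$, the Leibniz rule gives
$$A_{ab}=\sum_{j\le a}c_j\big(\kappa_{a-j,b}+o(1)\big)+\sum_{j\le b}c_j\big(\kappa_{b-j,a}+o(1)\big).$$

By Step 1 there is $r\ge1$ with $\kappa_{0r}\ne0$. Scale the weights so that $\max_{j\le r}|c_j|=1$. Let $a>r$, and suppose that $c_0,\dots,c_{a-1}$ are bounded along the sequence. Then $A_{ar}^2\le A_{rr}A_{aa}$ reads
$$\big(c_a(\kappa_{0r}+o(1))+O(1)\big)^2\le O(1+|c_a|),$$
so $c_a$ is bounded too. A diagonal subsequence now yields a nonzero real formal series $\mu(s)=\sum c_j(s-\xi)^j$. Put $v=\mu z'$.

For a formal series $v$ at any point $x_0\in X$, consider the Hermitian kernel
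$$H(x,y)=v(x)h(x,y)+\overline{v(y)h(y,x)} .$$
Expand it as $\sum H_{ab}\,t(x)^a\,\overline{t(y)}^{\,b}$ in a local coordinate $t$ centered at $x_0$. Call $v$ *positive* if every finite section of $(H_{ab})_{a,b\ge1}$ is positive semidefinite. This does not depend on the coordinate. We have constructed a nonzero positive series at $z(\xi)$.

*Step 3: positive series converge, with a locally uniform radius.* Use $t=Z-Z(x_0)$, and let $h_{ab}$ be the coefficients of $h$. Choose $r\ge1$ with $h_{0r}\neq0$, and put $\gamma(t)=\sum_ah_{ar}t^a$. Choose $\epsilon>0$ so that $h$ is regular on the closed bidisc of radius $\epsilon$ and $\gamma\ne0$ for $|t|\le\epsilon$. The same $r$ and $\epsilon$ serve for all centers near $x_0$.

Write $v\gamma=\sum\nu_jt^j$ and $M_a=\max_{j\le a}|\nu_j|\epsilon^j$. Cauchy's estimates for $h$ and $h/\gamma$ give
$$H_{ar}=\nu_a+O(\epsilon^{-a}),\qquad H_{aa}=O\big((a+1)M_a\epsilon^{-2a}\big).$$
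From $|H_{ar}|^2\le H_{rr}H_{aa}$ we obtain $M_a\le C+C\sqrt{(a+1)M_a}$, with $C$ independent of $a$. Hence $M_a=O(a+1)$, and $v$ converges for $|t|<\epsilon$.

*Step 4: continuation.* Suppose that $v$ is holomorphic on a domain lying over $X$. Let $\Omega$ be the set of pairs of its points that do not lie over $\Sigma$. Call $(x,y)\in\Omega$ a *positive pair* if $H(u,u)\ge0$ for every finite linear combination $u$ of values and derivatives at $x$ and $y$ that annihilates constants. Here $u$ acts on the first variable of $H$ and its conjugate on the second. The pair $(x,x)$ is positive exactly when the series of $v$ at $x$ is positive.

The positive pairs form a closed subset of $\Omega$, by continuity. They also form an open subset. Indeed, a functional $u$ at a nearby pair can be expanded by Taylor's formula at $x$ and $y$. Its truncations $u_m$ annihilate constants, and $H(u_m,u_m)\to H(u,u)$.

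Since $\Omega$ contains the diagonal, a positive germ stays positive under analytic continuation. By Step 3, our germ therefore continues along every path in $X$. It defines a holomorphic function $v$ on the universal cover of $X$. There $\Omega$ is connected, being the complement of a proper analytic subset once the second factor is given the conjugate complex structure. So every pair in $\Omega$ is positive.

*Step 5: $v$ depends only on $Z$.* Written out, the kernel is
$$2iH(x,y)=\frac{v(x)-\overline{v(y)W'(y)}}{Z(x)-\overline{W(y)}}-\frac{v(x)W'(x)-\overline{v(y)}}{W(x)-\overline{Z(y)}} . \tag{3}$$
Let $x_1\ne x_2$ be points of $X$ with $Z(x_1)=Z(x_2)$, so that $W(x_1)\ne W(x_2)$. Put $y=\sigma x_2$, and take any branches of $v$ at $x_1$ and at $y$. For $x\ne x_1$ near $x_1$, positivity gives
$$2\operatorname{Re}H(x,y)\le H(x,x)+H(y,y).$$
So the meromorphic function $H(\cdot,y)$ has no pole at $x_1$. The second fraction in (3) is regular there, and we conclude that
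$$v(x_1)=\overline{v(y)W'(y)} . \tag{4}$$

Because $d\ge2$, all but finitely many $x_1\in X$ have such a partner $x_2$. The right side of (4) does not involve the branch chosen at $x_1$, so $v$ is single-valued on $X$.

Since $\mu$ is real, the identity $v(\sigma y)=\overline{v(y)W'(y)}$ holds on the edge near $z(\xi)$, and hence on all of $X$. Thus (4) says that $v(x_1)=v(x_2)$. It follows that
$$v=R(Z),\qquad vW'=S(W),\qquad S(w)=\overline{R(\bar w)},$$
where $R$ is holomorphic on the connected open set $Z(X)$.

*Step 6: $R$ is quadratic.* In terms of divided differences, (3) becomes
$$2iH(x,y)=R\big[Z(x),\overline{W(y)}\big]-S\big[W(x),\overline{Z(y)}\big].$$
This is regular on all of $X\times X$, so every pair is positive by continuity.

Take $x_1,x_2$ as in Step 5, and let $u$ be evaluation at $x_1$ minus evaluation at $x_2$. Applied in $x$, it annihilates the first term. Applied in $y$, it annihilates the second. Hence $H(u,u)=0$. By the Cauchy–Schwarz inequality, $H(u,u')=0$ for every derivative $u'$ of positive order at $x_1$. This means that
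$$S[W(x_1),w]-S[W(x_2),w]$$
is constant for $w$ near $\overline{Z(x_1)}$. As $W(x_1)\neq W(x_2)$, the second divided difference $S[W(x_1),W(x_2),w]$ is constant there. So $S$, and with it $R$, is a polynomial of degree at most two.

Finally, $R(z(s))=\mu(s)z'(s)$ near $\xi$, with $\mu$ real and not identically zero. A piece of the edge therefore lies on an orbit of $\dot z=R(z)$. A Möbius change of variable turns this equation into $\dot z=1$ or $\dot z=cz$, whose orbits lie on lines, circles or logarithmic spirals. A spiral meets every line through its center infinitely often, so no arc of it lies on an algebraic curve. Hence the irreducible curve $F=0$ is a line or a circle, a contradiction. ■

We can now complete the proof of Theorem 7.

*Proof:* Take $p$ as in Appendix A. By Lemma 9, its roots lie in $V$ or on the edges, and a straight or circular edge carries at most one distinct root. By Lemmas 10 and 11, the number of distinct roots on any other edge is bounded in terms of that edge alone. Adding these bounds to $|V|$ gives $N(K)$. ■
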